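\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{xcolor,xspace}
\usepackage{mdframed}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=violet]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Example}{Example}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\recolors}{\mathrm{recolors}}
\newcommand{\pColor}{{\sf Persistent Decentralized Coloring}\xspace}

\title{On Persistent Decentralized $(\Delta{+}1)$-Coloring: A Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Color an $n$-vertex graph of maximum degree $\Delta$ uniformly at random with $\Delta{+}1$ colors. Then repeatedly pick a uniformly random vertex that shares its color with a neighbor, and let it draw random colors until it no longer does. Chakrabarty and de Supinski [Proc., SOSA, 2020] proved that this takes $O(n\log\Delta)$ draws in expectation, by coupling each neighborhood with a coupon collector process on a clique. We give a short direct proof that needs neither the coupling nor the coupon collector. One further calculation sharpens the bound to $n(H_{\Delta+1}-1)$ recolorings, where $H_k$ is the $k$th harmonic number. Disjoint $(\Delta{+}1)$-cliques attain this bound exactly.
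\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a simple graph with $n$ vertices and maximum degree $\Delta$. With a palette of $D:=\Delta+1$ colors, every vertex always has a \emph{free} color, that is, one held by none of its neighbors. A vertex that sees its neighbors' colors can simply take one. In the \emph{conflict detection model}, which arises when wireless access points choose channels~\cite{motskin,iq}, it cannot see them. It learns only whether it is \emph{conflicted}, meaning that some neighbor has its color, and so it must search by trial and error.

Chakrabarty and de Supinski~\cite{cds} proposed the following algorithm for this model, modifying one of Bhartia et al.~\cite{iq}. Every draw is uniform on $\{1,\ldots,D\}$ and independent of all that precedes it.

\begin{mdframed}[backgroundcolor=gray!20,linecolor=white]
\noindent\underline{\pColor} ($G=(V,E)$)
\begin{enumerate}
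  \item Each vertex $v$ draws an initial color $\chi_0(v)$. \label{step:start}
  \item If the coloring is proper, stop. Otherwise select a uniformly random conflicted vertex. \label{step:select}
  \item That vertex redraws its color until it is not conflicted. Return to Step~\ref{step:select}. \label{step:draw}
\end{enumerate}
\end{mdframed}

\noindent
Each draw in Step~\ref{step:draw} counts as one \emph{recoloring}. We write $H_k:=\sum_{j=1}^k 1/j$. Cliques, which are also the opening example of~\cite{cds}, show how many recolorings to expect.

\begin{Example}\label{ex:clique}
On $K_D$, a vertex gives up a color only when another vertex holds it too. The colors present are therefore exactly those drawn so far, and the algorithm stops as soon as all $D$ have been drawn. This is coupon collecting, which takes $DH_D$ draws in expectation. The first $D$ draws belong to Step~\ref{step:start}, leaving $D(H_D-1)$ expected recolorings.
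\end{Example}

The main theorem of~\cite{cds} says that no graph costs much more per vertex. Our main contribution, in Section~\ref{sec:proof}, is a simpler proof of it.

\begin{restatable}[Chakrabarty and de Supinski]{theorem}{mainthm}\label{thm:main}
On every graph with $n$ vertices and maximum degree $\Delta$, \pColor reaches a proper $(\Delta{+}1)$-coloring after at most $nH_\Delta$ recolorings in expectation. For $\Delta\ge2$, this is $O(n\log\Delta)$.
\end{restatable}

The only earlier proof we know is the original one~\cite{cds} (see also~\cite{thesis}). For each vertex $v$, it runs a second copy of the algorithm on a clique of $\deg(v)+1$ vertices and couples the two runs. It shows that $v$ costs no more than its counterpart, averages over the clique, and bounds the clique's total by comparing two coupon collector processes.

We work with a single run. List $D$ vertices, including $v$ and its neighbors, in the reverse of the order in which they are processed. If $v$ is the $j$th vertex of the list whose initial color has already appeared, then it has at least $j$ free colors, so it costs at most $D/j$. By symmetry this happens with probability at most $1/D$. Summing over $j$ gives $H_\Delta$.

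Our second contribution is the exact constant. The proof in~\cite{cds} bounds the expected cost of $v$ by $H_{\deg(v)}$. In Section~\ref{sec:sharp} we improve this to a bound that matches Example~\ref{ex:clique}.

\begin{restatable}{theorem}{sharpthm}\label{thm:sharp}
In \pColor, each vertex $v$ recolors at most $H_{\deg(v)+1}-1$ times in expectation. Hence the expected total is at most $n(H_{\Delta+1}-1)$, with equality when $G$ is a disjoint union of copies of $K_{\Delta+1}$.
\end{restatable}

\section{Persistent Decentralized Coloring}

\subsection{Random Start, Random Order}\label{sec:proof}

We first recall the statement to be proved.
\mainthm*

As in~\cite{cds}, we run the algorithm as a single pass. Choose a uniformly random order $\pi$ of $V$, independent of all draws. In this order, give each vertex one \emph{turn}, in which it redraws for as long as it is conflicted. A turn ends on a free color, so it leaves no new conflict behind. Thus, between turns, no vertex that has had its turn is conflicted. Given the past, the remaining vertices are in uniformly random order, so the next conflicted vertex that the pass reaches is uniform among all conflicted vertices. This is exactly Step~\ref{step:select}, and the pass ends with a proper coloring.

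Let $\recolors(v)$ be the number of draws in $v$'s turn. Summing the next lemma over all vertices gives Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:main}
Every vertex $v$ satisfies $\Exp[\recolors(v)]\le H_\Delta$.
\end{lemma}

\begin{proof}
Fix a set $S$ of exactly $D$ vertices that contains $v$ and its neighbors; this is possible since $\deg(v)+1\le D\le n$. Call a vertex of $S$ a \emph{repeat} if some later vertex of $S$, adjacent to it or not, has the same initial color. Number the repeats $1,2,\ldots$ from last to first (see Figure~\ref{fig:repeats}). There are at most $\Delta$ of them. Let $E_j$ be the event that $v$ is repeat number $j$.

\begin{enumerate}
\item[(a)] \emph{If $v$ is not a repeat, it does not recolor.} When its turn begins, its earlier neighbors are not conflicted, and its later neighbors still have their initial colors, which differ from $\chi_0(v)$.

\item[(b)] \emph{Given $E_j$, it recolors at most $D/j$ times in expectation.} When its turn begins, $v$ and all later vertices still have their initial colors. So if we read the current colors of $S$ from last to first, each of the repeats $1,\ldots,j$ shows a color already seen. Hence $S$ holds at most $D-j$ colors, and each draw of $v$ is free with probability at least $j/D$.

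\item[(c)] \emph{$\Pr[E_j]\le 1/D$.} List the initial colors of $S$ in the order $\pi$. The list determines which position, if any, holds repeat number $j$. The list is uniformly distributed whatever $\pi$ is, so it is independent of $\pi$. Given the list, $v$ is therefore equally likely to be in each of the $D$ positions.
\end{enumerate}
Altogether,
\[
  \Exp[\recolors(v)] \;\le\; \sum_{j=1}^{\Delta}\frac1D\cdot\frac Dj \;=\; H_\Delta. \qedhere
\]
\end{proof}

\begin{figure}[ht]
\centering
\begin{tabular}{l|ccccccc}
position in $S$ under $\pi$ & 1 & 2 & 3 & 4 & 5 & 6 & 7\\ \hline
initial color & \texttt{G} & \texttt{R} & \texttt{B} & \texttt{G} & \texttt{R} & \texttt{Y} & \texttt{R}\\
repeat number & 3 & 2 & -- & -- & 1 & -- & --
\end{tabular}
\caption{Repeats with $D=7$. If $v$ is in position 2, it is repeat number 2. When its turn begins, positions 2 to 7 hold four colors and position 1 holds at most one more, so at least two colors are free.}
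\label{fig:repeats}
\end{figure}

\subsection{Cliques Are the Worst Case}\label{sec:sharp}

The proof above charges for repeat number $j$ even when there are fewer than $j$ repeats. Removing this waste gives our second result.
\sharpthm*

\begin{proof}
This time let $S$ consist of just $v$ and its neighbors, and put $s:=|S|=\deg(v)+1\le D$. Define repeats and the events $E_j$ as before, and let $R$ be the number of repeats. Each initial color on $S$ has exactly one holder that is not a repeat, so $S$ starts with $s-R$ distinct colors.

Observation (a) is unchanged. The argument for (b) shows that, on $E_j$, the set $S$ holds at most $s-j$ colors when $v$'s turn begins, so at least $D-s+j$ colors are free. The argument for (c) gives $\Pr[E_j]=\Pr[R\ge j]/s$. Hence
\begin{equation}\label{eq:local}
  \Exp[\recolors(v)] \;\le\; \frac1s\,\Exp\left[\sum_{j=1}^{R}\frac{D}{D-s+j}\right].
\end{equation}

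Regard the initial colors of $S$ as the first $s$ terms of an infinite sequence of independent draws, and let $T\ge s$ be the number of terms needed to see $s$ distinct colors. Going from $s-j$ distinct colors to $s-j+1$ takes $D/(D-s+j)$ draws in expectation. After $s$ draws we have $s-R$ colors, so the expectation on the right of~\eqref{eq:local} equals $\Exp[T]-s$. Counting instead from the start of the sequence,
\[
  \Exp[T] \;=\; \sum_{j=1}^{s}\frac{D}{D-s+j} \;\le\; \sum_{j=1}^{s}\frac sj \;=\; sH_s,
\]
where the inequality holds because $s(D-s+j)-Dj=(D-s)(s-j)\ge0$. Substituting into~\eqref{eq:local} gives $\Exp[\recolors(v)]\le H_s-1$.

Summing over $v$ bounds the total. For equality, note that Example~\ref{ex:clique} does not depend on how conflicted vertices are selected, so it applies to each of the $n/D$ components of a disjoint union of copies of $K_D$.
\end{proof}

\section{Related Work}

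Our proof owes most to that of Chakrabarty and de Supinski~\cite{cds}. The single pass, the vertex-by-vertex accounting with geometric waiting times, and the reasoning in (a) are theirs. Observation (c) plays the role of their averaging over the clique, and the estimate of $\Exp[T]$ in Section~\ref{sec:sharp} is their coupon collector comparison. What we add is the numbering of the repeats. On $K_D$, repeat number $j$ is the vertex that draws while exactly $j$ coupons are missing. The numbering depends only on $\chi_0$ and $\pi$, so it can be used in $G$ itself, and no auxiliary clique is needed.

A similar harmonic sum appears when an initially \emph{uncolored} graph is colored greedily in random order. There, a vertex with $k$ later neighbors has at least $k+1$ free colors. Flin and Mittal~\cite{fm} use this to bound the number of random trials by $O(n\log\Delta)$, and the same idea underlies simple sublinear coloring algorithms~\cite{fhc,ay,mcgregor}. In our setting the later neighbors already block colors, so that count fails. Observation (b) repairs it by counting only repeats. De Panafieu et al.~\cite{dmpt} use the single pass and the criterion behind (a) to study the number of vertices that change color. In their model a vertex finds a free color in one move, so the number of draws does not arise.

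In the algorithm of Bhartia et al.~\cite{iq}, the selected vertex draws only once. Bertschinger et al.~\cite{blm} proved by drift analysis that this algorithm also needs $O(n\log\Delta)$ expected recolorings, as conjectured in~\cite{cds}. The two algorithms behave differently: the bound of~\cite{blm} holds from every initial coloring, whereas an adversarial start can force $\Omega(n\Delta)$ expected recolorings in the persistent algorithm~\cite{cds}. We know of no way to derive either $O(n\log\Delta)$ bound from the other.

\section{Conclusion and Discussion}

For \pColor with a random start and a random order, numbering the repeats gave two results:
\begin{itemize}
  \item a direct proof of the bound of $nH_\Delta$ expected recolorings from~\cite{cds};
  \item the sharper bound $n(H_{\Delta+1}-1)$, which disjoint $(\Delta{+}1)$-cliques attain.
\end{itemize}

Both proofs rely on persistence, which is what gives each vertex a single turn. The calculation in Example~\ref{ex:clique} does not, and it gives the same value for the algorithm of Bhartia et al. We do not know whether $n(H_{\Delta+1}-1)$ also bounds the expected number of recolorings of that algorithm, from a random start, on every graph.

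\begin{thebibliography}{10}

\bibitem{ay}
Sepehr Assadi and Helia Yazdanyar.
\newblock Simple sublinear algorithms for $(\Delta+1)$ vertex coloring via asymmetric palette sparsification.
\newblock {\em TheoretiCS}, 5:Article 3, 2026. arXiv:2502.17629.

\bibitem{blm}
Daniel Bertschinger, Johannes Lengler, Anders Martinsson, Robert Meier, Angelika Steger, Milo\v{s} Truji\'c, and Emo Welzl.
\newblock An optimal decentralized $(\Delta+1)$-coloring algorithm.
\newblock In {\em Proc., European Symposium on Algorithms (ESA)}, pages 17:1--17:12, 2020. arXiv:2002.05121.

\bibitem{iq}
Apurv Bhartia, Deeparnab Chakrabarty, Krishna Chintalapudi, Lili Qiu, Bozidar Radunovic, and Ramachandran Ramjee.
\newblock {IQ}-hopping: Distributed oblivious channel selection for wireless networks.
\newblock In {\em Proc., ACM MOBIHOC}, pages 81--90, 2016.

\bibitem{cds}
Deeparnab Chakrabarty and Paul de~Supinski.
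\newblock On a decentralized $(\Delta{+}1)$-graph coloring algorithm.
\newblock In {\em Proc., SIAM Symposium on Simplicity in Algorithms (SOSA)}, 2020. arXiv:1910.13900.

\bibitem{dmpt}
\'Elie de~Panafieu, Fabien Mathieu, Maria Potop-Butucaru, and S\'ebastien Tixeuil.
\newblock The exact stabilization time of self-stabilizing coloring: Mean, variance, and distribution.
\newblock arXiv:2611.17989, 2026.

\bibitem{thesis}
Paul~B. de~Supinski.
\newblock Convergence times of decentralized graph coloring algorithms.
\newblock Technical Report TR2019-864, Dartmouth College, 2019.

\bibitem{fhc}
Asaf Ferber, Liam Hardiman, and Xiaonan Chen.
\newblock Improved sublinear algorithms for classical and quantum graph coloring.
\newblock arXiv:2502.06024, 2025.

\bibitem{fm}
Maxime Flin and Parth Mittal.
\newblock $(\Delta+1)$ vertex coloring in $O(n)$ communication.
\newblock arXiv:2404.19081, 2024.

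\bibitem{mcgregor}
Andrew McGregor.
\newblock Asymmetric palette sparsification, slightly simplified.
\newblock arXiv:2608.12289, 2026.

\bibitem{motskin}
Arik Motskin, Tim Roughgarden, Primoz Skraba, and Leonidas Guibas.
\newblock Lightweight coloring and desynchronization for networks.
\newblock In {\em Proc., IEEE INFOCOM}, pages 2383--2391, 2009.

\end{thebibliography}

\end{document}
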